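# Uniform Shaping Advice Can Need Order $n^{2-o(1)}$ Where Nonuniform Advice Needs Order One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaping advice supplements a sparse reward with a difference of potentials. It is *uniform* if the potential depends only on the state, and *nonuniform* if it also depends on actions. Xiao, Ramasubramanian and Poovendran observed that nonuniform advice trains actor-critic agents better, by a margin that grows with the number of agents. We prove that this gap can be exponential when the complexity of the potential is limited.

The *order* of a function on a gridworld is the number of map cells that each of its additive terms may inspect. We construct a family of $n\times n$ maps, each a single corridor of length $L=\Theta(n^2)$, on which look-back nonuniform advice of order one can teach the optimal policy. Suppose instead that the advice is uniform, and that both advice and critic have order at most a threshold $k=n^{2-o(1)}$. Then the mean episode length never falls below that of the *untrained* policy on a corridor of length $(1-o(1))L$. The advice may have any magnitude and may be revised throughout training.

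We prove this for tabular softmax actors that start from the uniform policy and follow unprojected expected updates. For a single natural-gradient actor in an uphill corridor, the gap is $e^{\Omega(n^2)}$. For the multi-agent actor equation of Xiao et al., with $N$ agents in a one-way corridor, it is $(1-o(1))4^N$. We also show that, at the optimal policy, such advice leaves the critic error in their convergence bound asymptotically as large as that of the best constant. Uniform advice of order $n^2$ suffices, so the exponent of the threshold is optimal.

## I. Introduction

A reinforcement learning (RL) agent that is rewarded only on completing a task gets little information about its individual decisions. A designer who understands the task can supply more. In potential-based shaping [2], the designer scores each state and pays the agent for changes in the score. In potential-based advice [3], the score may also depend on the action.

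The authors of [1] call these two forms uniform and nonuniform shaping advice. They build both into actor-critic algorithms, SAS for one agent and SAM for several, and bound the policy gradient at a limit point by a multiple of the critic's error. Their potentials are deliberately simple: a coordinate, an indicator, or a function of a sum of distances. In their experiments nonuniform advice performs best. Its lead widens when a key move succeeds less often and when there are more agents.

It is natural to ask whether a better uniform potential would close this gap. With no restriction on the potential, one could use the optimal value function. That, however, asks the designer to solve the task. The useful question is how complicated a uniform potential must be before it helps.

In this paper we show that it may have to be nearly as complicated as possible, even when the task is to walk along a corridor with no junctions. Our contributions are:

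- We construct a family of corridors in an $n\times n$ grid. The optimal action can be read from adjacent cells. Yet any $k=n^{2-o(1)}$ cells carry no information about which section of the corridor comes first (Theorem III.2).
- For one agent, we show that a softmax over one-step predictions of any order-$k$ function is no faster than a random walk on a corridor of length $(1-o(1))L$. This covers every iterate of the tabular natural actor-critic with order-$k$ uniform advice and critics (Theorem IV.2 and Corollary IV.3).
- For $N\ge1$ tabular actors in a one-way corridor, we prove the corresponding bound for the actor differential equation of SAS and SAM (Theorem V.2).
- We show that order-$k$ uniform advice and critics cannot asymptotically reduce the error term of [1] at the optimal policy below that of a constant (Theorem IV.5).
- We give matching positive results. Nonuniform advice of order one suffices. In one-way corridors with zero critics, uniform advice never needs order larger than the number of cells the actor observes (Propositions IV.4, V.3 and V.4).

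The training lower bounds concern unprojected expected updates from the uniform policy. They bound the quality of the policy after any amount of training.

Section II reviews related work, and Section III sets up the model. Sections IV and V treat one agent and several agents. Section VI constructs the corridors, and Section VII concludes.

## II. Related Work

Potential-based shaping preserves optimal policies [2], and for tabular value learning it is equivalent to a change of initialization [4]. Look-ahead and look-back advice were introduced in [3]. Sample complexity gains from shaping with an approximation of the optimal value function were proved in [5]. The difference between preserving the optimum and helping a learner was recently studied for navigation in [6]. These works do not bound the complexity of a helpful potential.

Value functions can be harder to represent than transition models [7], [8]. Closest to our question, Feng and Zhong [9] give MDPs whose optimal policies have constant-depth circuits while their optimal values are P-complete. We use a different complexity measure, under which the bounds are unconditional and hold on average. We also bound the performance obtained from *every* potential in the class, whether or not it resembles the value function.

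In classical planning, correlation complexity is the least number of variables per term in a potential that always guides greedy descent to the goal [10]. Dold and Helmert [11] showed that it is unbounded. Such a result excludes a flawless low-order potential, but allows one that is right almost everywhere. Our bounds quantify what an imperfect potential can achieve.

The notion of order, and the idea of hiding a parity in the wiring of a picture, are due to Minsky and Papert [12]. Their planar reduction hides a number of bits proportional to the side of the picture. Ambainis et al. [13] embed walks in a grid to prove a nearly quadratic quantum query bound for connectivity. A query bound does not provide the exact independence needed here, so we give our own construction. Its pattern of computing and then undoing a computation is in the spirit of Barrington [14]. Turning a spanning tree into a tour along one-way streets is classical [15], [16].

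## III. Background

### A. Corridor Gridworlds

We use a gridworld with puddles, like that of [1] but without jumps. A *map* $X$ declares each cell of $\{0,\dots,n-1\}^2$ to be dry or a puddle. We fix the following *street directions*:

- rows $\equiv0\pmod 4$ run right, and rows $\equiv2\pmod 4$ run left;
- columns $\equiv2\pmod 4$ run up, and columns $\equiv0\pmod 4$ run down.

A map is a *corridor* if its dry cells induce a path $z_0,\dots,z_L$ and every *step* $(z_i,z_{i+1})$ follows a street direction. We call $z_i$ the tail of that step and $z_{i+1}$ its head.

A task is a family $\mathcal X$ of corridors with a common start $z_0$, goal $z_L$ and length $L$. Each episode draws $X$ uniformly from $\mathcal X$, just as landmarks are redrawn between episodes in [1]. The state is $s=(X,z)$, and we write $s_i=(X,z_i)$. Let $a^*(s_i)$ be the direction from $z_i$ to $z_{i+1}$.

A team of $N\ge1$ agents moves one object from start to goal. At each time, every agent picks one of four directions. If all pick $a^*(s)$, the object advances with probability $p\in(0,1]$. We consider two variants:

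- In a *two-way* corridor, the object moves back one cell if all agents pick that direction. We call the corridor *uphill* when $p<1$.
- In a *one-way* corridor, it cannot move back.

In all other cases the object stays where it is. Each time-step costs $c>0$, and reaching the goal ends the episode with a reward $R\ge0$. As in the gridworld of [1], the discount factor is $1$.

Let $T(\pi)$ be the mean episode length of a policy $\pi$, averaged over $X$. Its return is $R-cT(\pi)$. The optimal policy always picks $a^*$ and has $T=L/p$.

### B. Shaping Advice and Its Order

With a critic $V$ and advice $F_t$, the temporal difference (TD) error is
$$\delta_t=r_t+F_t+V(s_{t+1})-V(s_t).$$
The three forms of advice are:

- uniform: $F_t=\phi(s_{t+1})-\phi(s_t)$;
- look-ahead nonuniform: $F_t=\phi(s_{t+1},a_{t+1})-\phi(s_t,a_t)$;
- look-back nonuniform: $F_t=\phi(s_t,a_t)-\phi(s_{t-1},a_{t-1})$, where the second term is zero at $t=0$.

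Potentials and critics vanish at the goal. For uniform advice,
$$\delta_t=-c+\psi(s_{t+1})-\psi(s_t),\qquad \psi:=\phi+V+R\,\mathbf 1_{\rm goal}.\tag{1}$$

**Definition III.1.** A function $f$ on states has *order at most $k$* if, for each cell $z$, $f(X,z)$ is a sum of terms that each depend on at most $k$ cells of $X$. A function $\phi(s,a)$ has order at most $k$ if $\phi(\cdot,a)$ does for every $a$.

The number and size of the terms are unrestricted, the inspected cells need not be near $z$, and the dependence on $z$ is arbitrary. Functions of order at most $k$ form a vector space. In particular, a linear critic with order-$k$ features has order at most $k$. Every function has order at most $n^2$.

By (1), uniform advice and the critic act on the actor only through their sum. A lower bound must therefore restrict both.

The indicator $\mathbf 1[a=a^*(s)]$ has order at most one. It equals $1$ exactly when $a$ is a street direction at $z$ and the adjacent cell in that direction is dry.

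### C. Corridors with a Hidden Rotation

Our lower bounds use the following family, constructed in Section VI. All asymptotics are as $n\to\infty$.

**Theorem III.2.** For all sufficiently large $n$ there are a task $\mathcal X$ with $L=(\frac12-o(1))n^2$, an integer
$$k\ge n^2\,2^{-O(\sqrt{\log n})},$$
disjoint sets of steps $G_0,\dots,G_{D-1}$ of a common size $g$, and a function $\sigma:\mathcal X\to\mathbb Z_D$, such that:

1. $D\to\infty$ and $Dg=(1-o(1))L$.
2. Every corridor in $\mathcal X$ contains all these steps. It traverses all of $G_\sigma$, then all of $G_{\sigma+1}$, and so on modulo $D$, possibly with other steps interspersed.
3. For uniform $X\in\mathcal X$, the value $\sigma$ is uniform and is independent of the joint contents of any $k$ cells.

Sections IV and V refer to this family and this $k$. Put
$$L':=(D-2)g=(1-o(1))L.$$
For $0\le r<D$, let $\bar f_r(X)$ be the average of $f(X,z)$ over the tails $z$ of the steps in $G_{\sigma+r}$.

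**Lemma III.3.** If $f$ has order at most $k$, then $\mathbb E\bar f_r$ does not depend on $r$. The same holds with heads in place of tails.

*Proof.* The cells in question are dry in every map. For each such $z$, property 3 applied term by term gives $\mathbb E[f(X,z)\mid\sigma]=\mathbb Ef(X,z)$. Since $\sigma+r$ is uniform, $\mathbb E\bar f_r$ is the average of $\mathbb Ef(X,z)$ over the tails of all $D$ sets. The argument for heads is identical. ∎

## IV. Limits of Advice in Single-Agent RL

In this section $N=1$ and corridors are two-way. We first bound what uniform advice can achieve, then compare it with nonuniform advice, and finally examine the error term of [1].

### A. Uniform Advice

Our first result says that simple uniform advice must either penalize progress or be silent almost everywhere. It allows a monotone outer function, such as the exponential in Table I of [1].

**Proposition IV.1.** Suppose that $\phi=\Gamma\circ f$ away from the goal, where $\Gamma$ is strictly monotone and $f$ has order at most $k$. Then either $\phi(s_{i+1})<\phi(s_i)$ for some map and some $i\le L-2$, or $\phi$ is constant along at least $L'$ consecutive steps of every corridor.

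*Proof.* Negating $f$ if necessary, assume that $\Gamma$ is increasing. If the first alternative fails, $f$ is nondecreasing along $z_0,\dots,z_{L-1}$ in every map. Thus $\bar f_{D-1}-\bar f_0\ge0$ for every $X$. Its mean is zero by Lemma III.3, so it vanishes for every $X$. By monotonicity, $f$ is then constant from the first set traversed to the last. The sets between them contain $L'$ steps. ∎

Advice that is occasionally wrong might still be useful, so we next bound episode lengths. For a function $\Psi$ on states, define
$$\pi_\Psi(a\mid s)\propto\exp\big(\mathbb E[\Psi(s')\mid s,a]\big),$$
and let
$$U(\ell):=4\sum_{0\le i\le j<\ell}p^{-(j-i+1)}.$$

**Theorem IV.2.** The uniformly random policy has mean episode length $U(L)$. For every $\Psi$ of order at most $k$,
$$T(\pi_\Psi)\ge U(L').$$
In particular, $T(\pi_\Psi)\ge(1-o(1))U(L)$ if $p=1$. For fixed $p<1$,
$$T(\pi_\Psi)\ge U(L)^{1-o(1)}=e^{\Omega(n^2)}.$$

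*Proof.* Fix a map, and write $\Psi_i=\Psi(s_i)$, $\Delta_i=\Psi_{i+1}-\Psi_i$ and $\Delta_{-1}=0$. The position is a birth-death chain. With $Z_i=e^{p\Delta_i}+e^{-\Delta_{i-1}}+2$, its transition probabilities are
$$P_{i,i+1}=\frac{pe^{p\Delta_i}}{Z_i},\qquad P_{i,i-1}=\frac{e^{-\Delta_{i-1}}}{Z_i}\quad(i\ge1\text{ in the second formula}).$$
Define
$$v_i=p^ie^{(1+p)\Psi_i},\qquad \mu_i=Z_iv_i,\qquad h_i=\Psi_i+p\Psi_{i+1},\qquad \kappa_i=p^{i+1}e^{h_i},$$
and set $\kappa_{-1}=0$ and $P_{0,-1}=0$. Substitution gives $\mu_iP_{i,i+1}=\kappa_i$ and $\mu_iP_{i,i-1}=\kappa_{i-1}$.

The mean passage time $T_j$ from $z_j$ to $z_{j+1}$ satisfies
$$P_{j,j+1}T_j=1+P_{j,j-1}T_{j-1}.\tag{2}$$
Multiplying by $\mu_j$ and summing gives $T_j=\kappa_j^{-1}\sum_{i\le j}\mu_i$. For $\Psi=0$ we have $\mu_i=4p^i$ and $\kappa_j=p^{j+1}$, which proves the first claim.

For general $\Psi$, we have $\mu_i\ge\kappa_i+\kappa_{i-1}+2v_i$. The weighted arithmetic-geometric mean inequality gives
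$$v_i+v_{i+1}\ge p^i(1+p)e^{h_i}\ge2\kappa_i.$$
Hence $\sum_{i\le j}\mu_i\ge4\sum_{i<j}\kappa_i$, and so
$$\sum_{j<L}T_j\ge4\sum_{i<j<L}p^{-(j-i)}e^{h_i-h_j}.\tag{3}$$

Fix $r<r'$. Consider the $g^2$ pairs for which step $i$ lies in $G_{\sigma+r}$ and step $j$ lies in $G_{\sigma+r'}$. Each has $j-i\ge(r'-r-1)g$. By Lemma III.3, the mean of $h_i-h_j$ over these pairs and over $X$ is zero. By Jensen's inequality, the mean of $e^{h_i-h_j}$ is at least one. Averaging (3) over $X$ therefore gives
$$T(\pi_\Psi)\ge4g^2\sum_{0\le r<r'<D}p^{-(r'-r-1)g}.\tag{4}$$

Finally, split $\{0,\dots,L'-1\}$ into $D-2$ consecutive blocks of length $g$. The terms of $U(L')$ with $i$ in block $r$ and $j$ in block $r''\ge r$ sum to at most $4g^2p^{-(r''-r+1)g}$. This is the term of (4) with $r'=r''+2$. Thus $T(\pi_\Psi)\ge U(L')$.

The asymptotic statements follow because $U(\ell)=2\ell(\ell+1)$ when $p=1$, and $4p^{-\ell}\le U(\ell)\le2\ell(\ell+1)p^{-\ell}$ in general. ∎

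For a tabular softmax actor $\pi(a\mid s)\propto e^{\theta(s,a)}$, the natural policy gradient adds a multiple of the advantage to the logits [17], [18]. With the TD error as the advantage estimate, the expected update is
$$\theta_{\tau+1}(s,a)=\theta_\tau(s,a)+\alpha_\tau\,\mathbb E[\delta\mid s,a],\qquad\theta_0=0.\tag{5}$$

**Corollary IV.3.** Run (5) with any step sizes and any sequence of uniform potentials and critics of order at most $k$. These may depend on all earlier training. Then every iterate has mean episode length at least $U(L')$.

*Proof.* By (1), $\mathbb E[\delta\mid s,a]$ equals $\mathbb E[\psi_\tau(s')\mid s,a]$ plus a term independent of $a$. The policy at iteration $\tau$ is therefore $\pi_\Psi$ with $\Psi=\sum_{\tau'<\tau}\alpha_{\tau'}\psi_{\tau'}$. This function has order at most $k$. ∎

### B. Nonuniform Advice

The instruction to follow the streets and avoid puddles is enough to solve the task.

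**Proposition IV.4.** Run (5) with positive step sizes, the zero critic, and look-back advice with the order-one potential $\phi(s,a)=-\mathbf 1[a\ne a^*(s)]$. Once the step sizes sum to at least $\log(6/p)$, the mean episode length is at most $2L/p$. It tends to $L/p$ if their sum diverges.

*Proof.* Given the current state, the previous potential is independent of the current action, so it does not affect differences of logits. After total step size $A$, the logit of $a^*$ therefore exceeds every other logit by at least $A$. This proves the limit.

If $e^A\ge6/p$, then $P_{j,j+1}\ge2p/3$ and $P_{j,j-1}/P_{j,j+1}\le1/6$. By (2), $T_j\le3/(2p)+T_{j-1}/6$. Induction gives $T_j\le9/(5p)$. ∎

With the zero critic, the uniform potential $\phi(s_i)=i-L$ also drives (5) to the optimal policy, since it ranks $a^*$ strictly first at every state. Its order is at most $n^2$. The threshold in Corollary IV.3 is thus optimal up to a factor $n^{o(1)}$.

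### C. Analysis of the Critic Error

Corollary V.7 of [1] bounds the policy gradient at a limit point by $C\mathcal E$. Here $\mathcal E$ is the on-policy root mean square distance between the critic and the value function of the shaped task. A potential equal to the value function would allow $\mathcal E=0$. We show that low-order potentials give essentially no such gain.

**Theorem IV.5.** Let the critic have order at most $k$. Let the advice be uniform of order at most $k$, or look-ahead nonuniform of order at most $k-1$. At the optimal policy,
$$\mathcal E\ge(1-o(1))\,\mathcal E_0,\qquad \mathcal E_0:=\frac cp\sqrt{\frac{L^2-1}{12}},$$
where $\mathcal E_0$ is the error of the best constant critic without advice.

*Proof.* The optimal value is $V^*(s_i)=R-c(L-i)/p$, and the on-policy distribution is uniform on non-goal states. This gives the formula for $\mathcal E_0$. Inner products and norms below refer to that distribution.

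The shaped value is $V^*(s)-\phi(s)$ for uniform advice. For look-ahead advice it is
$$V^*(s)-\sum_a\mathbf 1[a=a^*(s)]\,\phi(s,a).$$
In both cases $\mathcal E=\|V^*-f\|$ for some $f$ of order at most $k$.

Put $\zeta_r=r-(D-1)/2$. Let $\zeta(s)=\zeta_r$ on the tails of $G_{\sigma+r}$, and let $\zeta(s)=0$ elsewhere. Since $\sum_r\zeta_r=0$, Lemma III.3 gives
$$\langle\zeta,f\rangle=\frac gL\sum_r\zeta_r\,\mathbb E\bar f_r=0.$$

The mean positions of consecutive sets along a corridor differ by at least $g$. Hence $\overline{V^*}_r-(cg/p)\zeta_r$ is nondecreasing in $r$. Pairing $r$ with $D-1-r$ shows that $\langle\zeta,V^*\rangle\ge(cg/p)\|\zeta\|^2$. By the Cauchy-Schwarz inequality,
$$\mathcal E\ge\frac{cg}{p}\|\zeta\|=\frac{cg}{p}\sqrt{\frac{Dg}{L}\cdot\frac{D^2-1}{12}}=(1-o(1))\,\mathcal E_0.\qquad∎$$

## V. Limits of Advice in Multi-Agent RL

We now treat the ordinary gradient update used by SAS and SAM. In this section corridors are one-way and $N\ge1$ is arbitrary.

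### A. The Multi-Agent Actor-Critic

Agent $j$ has its own potential $\phi^j$, critic $V^j$ and tabular softmax policy $\pi^j$. Following [1], we describe training by the differential equation
$$\dot\theta^j=\mathbb E\Big[\sum_t\delta^j_t\,\nabla_{\theta^j}\log\pi^j(a^j_t\mid s_t)\Big],\qquad\theta^j(0)=0,\tag{6}$$
where the sum runs over one episode. Averaging per time-step instead divides the right side by $T(\pi)$, which only reparametrizes the training time $\tau$. As in the experiments of [1], there is no projection.

Fix a state $s_i$ and write $x_j=\pi^j(a^*\mid s_i)$. Given the map, the mean time spent at $s_i$ is
$$T_i=\frac1{p\prod_jx_j}.$$
For uniform advice, (1) shows that $\delta^j=-c$ if the object stays. If it advances, $\delta^j=-c+\psi^j(s_{i+1})-\psi^j(s_i)$.

The constant $-c$ contributes nothing to (6), because the score has mean zero. The object advances from $z_i$ exactly once per episode, and at that time every agent has picked $a^*$. With $e_{a^*}$ denoting the unit vector of that action, we obtain
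$$\dot\theta^j(s_i,\cdot)=\frac{\psi^j(s_{i+1})-\psi^j(s_i)}{|\mathcal X|}\,\big(e_{a^*}-\pi^j(\cdot\mid s_i)\big).\tag{7}$$

Equations of this form can be integrated exactly. Define
$$H(x):=\frac34\Big(\log\frac x{1-x}+\frac x{1-x}\Big).$$

**Lemma V.1.** Suppose that four logits start equal and satisfy $\dot\theta=\eta(\tau)(e_{a^*}-\pi)$, with $\eta$ piecewise continuous. Then $x=\pi(a^*)$ satisfies
$$H(x)=H(1/4)+\int_0^\tau\eta,\qquad \frac1x\ge4\exp\Big(-\frac34\int_0^\tau\eta\Big).$$

*Proof.* By uniqueness of solutions, the other three logits remain equal. The log-odds $y=\log(x/(1-x))$ therefore satisfy $\dot y=\frac43\eta(1-x)$. Since $H=\frac34(y+e^y)$ and $1+e^y=1/(1-x)$, we get $\dot H=\eta$.

Next,
$$\frac{d(-\log x)}{dH}=-\frac43(1-x)^2,$$
which increases with $H$. So $-\log x$ is a convex function of $H$. At $x=1/4$ it has value $\log4$ and slope $-3/4$. Its tangent there gives the inequality. ∎

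### B. Uniform Advice

The untrained team has mean episode length $4^NL/p$. The next theorem shows that training can remove only a vanishing fraction of it.

**Theorem V.2.** Let all agents use uniform advice. Suppose that their potentials and critics have order at most $k$ at every training time and vary piecewise continuously, but are otherwise arbitrary. Then the solution of (6) satisfies, at every time $\tau$,
$$T(\pi_\tau)\ge\frac{4^NL'}p=(1-o(1))\,\frac{4^NL}p.$$
The $o(1)$ term depends only on $n$.

*Proof.* The function
$$\Psi:=\frac3{4|\mathcal X|}\sum_{j=1}^N\int_0^\tau\psi^j_{\tau'}\,d\tau'$$
has order at most $k$. Apply Lemma V.1 to (7) and multiply over the agents. This gives
$$T_i\ge\frac{4^N}p\,e^{\Psi(s_i)-\Psi(s_{i+1})}\ge\frac{4^N}p\big(1+\Psi(s_i)-\Psi(s_{i+1})\big).$$

Given $X$, choose $z_I$ uniformly from the tails of $G_\sigma$, and $z_{I'}$ uniformly from the tails of $G_{\sigma+D-1}$. Then $I'-I\ge L'$, so
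$$\sum_{i<L}T_i\ge\sum_{I\le i<I'}T_i\ge\frac{4^N}p\big(L'+\Psi(s_I)-\Psi(s_{I'})\big).$$
By Lemma III.3, the last two terms have equal expectations. ∎

The theorem makes no assumption about how the critics are trained or on what time-scale. It also bears on the question in [1] of whether advice should be adapted during training. On this task, adaptation cannot compensate for insufficient order.

### C. Analysis of Advice That Succeeds

Nonuniform advice of order one succeeds with the linear critics assumed in [1], whatever their features.

**Proposition V.3.** Let each critic be either zero or the equilibrium of linear TD learning with fixed full-rank features. Give agent $j$ look-back advice with
$$\phi^j(s,a)=-M\,\mathbf 1[a^j\ne a^*(s)].$$
If $M$ is sufficiently large, depending on the task and the features, then $T(\pi_\tau)\to L/p$ under (6). For zero critics, $M=1$ suffices.

*Proof.* The object occupies each cell for one interval of time. It leaves by an action of potential zero, and the potential just before it arrives is also zero. The advice therefore sums to zero over that interval and does not affect the critic's expected update.

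Let $\xi_i$ be an agent's feature vector at $s_i$, with $\xi_L=0$. The expected TD update of its parameter $\omega$ over an episode is $\beta(\theta)-A\omega$, where
$$A=\mathbb E\sum_{i<L}\xi_i(\xi_i-\xi_{i+1})^\top,\qquad \beta(\theta)=\mathbb E\sum_{i<L}\xi_i\big(R\,\mathbf 1[i=L-1]-cT_i\big).$$
With $V_i=\omega^\top\xi_i$, full rank gives, for $\omega\ne0$,
$$\omega^\top A\omega=\tfrac12\,\mathbb E\Big[V_0^2+\sum_{i<L}(V_i-V_{i+1})^2\Big]>0.$$
The equilibrium is thus $A^{-1}\beta(\theta)$.

On the region where every $\pi^j(a^*\mid s)\ge1/5$, all $T_i$ are bounded. There the increments of all critics are bounded in absolute value by some $B$ that does not depend on $M$.

The previous potential contributes nothing to (6), since the current score has conditional mean zero. The current potential contributes $Mx_j(e_{a^*}-\pi^j)$ per visit. Hence Lemma V.1 applies with
$$|\mathcal X|\,\eta=Mx_jT_i+V^j(s_{i+1})-V^j(s_i)+R\,\mathbf 1[i=L-1].$$
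Since $x_jT_i\ge1$, the right side is at least $M-B$ on the region. For $M\ge B+1$, every $x_j$ increases, the region is never left, and $H(x_j)\to\infty$. Thus $x_j\to1$. ∎

Uniform advice succeeds once it may inspect as much of the map as the actor does.

**Proposition V.4.** Suppose that the logits are indexed by an observation, consisting of $z$ and the contents of a set of at most $\ell$ cells that is determined by $z$ and includes its neighbors. With zero critics, there is a fixed uniform potential of order at most $\ell$ for which $T(\pi_\tau)\to L/p$ under (6).

*Proof.* Treat the goal as a single terminal observation. Let $\nu(o,o')$ be the expected number of corridor steps from observation $o$ to observation $o'$, and let $\nu(o)=\sum_{o'}\nu(o,o')$. On the observations that occur, consider the Markov chain with transition probabilities $\nu(o,o')/\nu(o)$.

The goal is reachable from every $o$, by following a corridor in which $o$ occurs. So the mean hitting time $h(o)$ is finite. Set $\phi=-h$, which has order at most $\ell$. The hitting time equation reads
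$$\sum_{o'}\nu(o,o')\big(\phi(o')-\phi(o)\big)=\nu(o).$$
The observation determines $a^*$. Summing (7) over the states with observation $o$ therefore gives the equation of Lemma V.1, with a constant $\eta\ge\nu(o)>0$. Hence $\pi^j(a^*\mid o)\to1$. ∎

**Remark V.5.** Taking $\ell=n^2$ shows that the threshold in Theorem V.2 is optimal up to a factor $n^{o(1)}$. Taking $\ell=4$ shows that the theorem does not extend to arbitrary parameter sharing. With zero critics, simple uniform advice can train an actor that sees only its neighbors, although no such advice can train one that sees the whole map.

## VI. Construction of the Environments

We prove Theorem III.2 in three stages. A narrow planar program computes a hidden shift. The program is drawn as a spanning tree of a coarse grid. The corridor is then obtained by walking around the tree.

### A. Parity by Rounding

A *layer* acts on an integer $y$, called the lane. An *idle* layer leaves $y$ unchanged. The layers ${\uparrow}A$ and ${\downarrow}A$ round $y$ up and down to the nearest element of a set $A$. A *program* is a sequence of layers, each determined by at most one input bit. Write $\operatorname{par}(x)\in\{0,1\}$ for the parity of a bit string $x$.

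**Lemma VI.1.** Let $b\ge2$, $d\ge0$ and $u=2^{d+1}$. For strings $x$ of $b^d$ bits, there are programs $P^+(x)$ and $P^-(x)$ with at most $3(2b)^d-1$ layers such that $P^\pm(x)$ takes every $y\in u\mathbb Z$ to $y\pm u\operatorname{par}(x)$. The lane stays within distance $(b+1)u$ of $y$ throughout.

*Proof.* We use induction on $d$. It suffices to construct $P^+$, since $P^-$ is its mirror image.

For $d=0$, use two idle layers if the bit is $0$. If it is $1$, use ${\uparrow}(2\mathbb Z+1)$ followed by ${\uparrow}2\mathbb Z$.

For $d\ge1$, split $x$ into equal blocks $x_1,\dots,x_b$. Apply, from left to right,
$$P^+(x_1),\dots,P^+(x_b),\quad{\uparrow}u\mathbb Z,\quad P^-(x_1),\dots,P^-(x_b),\quad{\uparrow}u\mathbb Z.$$
Let $S=\sum_i\operatorname{par}(x_i)$ and $e=S\bmod2=\operatorname{par}(x)$. The subprograms have unit $u/2$, so the four stages give
$$y\ \mapsto\ y+S\tfrac u2\ \mapsto\ y+(S+e)\tfrac u2\ \mapsto\ y+e\tfrac u2\ \mapsto\ y+eu.$$

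Outside the subprograms, the lane lies in $[y,\,y+(b+1)u/2]$. Each subprogram starts at a multiple of $u/2$ and strays at most $(b+1)u/2$ from it. The number of layers is at most
$$2b\big(3(2b)^{d-1}-1\big)+2\le3(2b)^d-1.\qquad∎$$

Set $b=2^{\lceil\sqrt{\log_2n}\rceil}$, and let $d$ be the largest integer with $(4b)^db^5\le n^2$. Put
$$m=b^d,\qquad D=b^2,\qquad u=2^{d+1},\qquad w=(D+2b+2)u,\qquad y_0=(b+1)u.$$
Then $d\to\infty$ and $d\le2\sqrt{\log_2n}$, so $2^d\le b^2$. By the maximality of $d$,
$$m>\frac{n^2}{4^{d+1}b^6}\ge\frac{n^2}{4b^{10}}.$$
We take $k=m-1$.

The input consists of $\log_2D$ independent uniform strings $x^{(0)},x^{(1)},\dots$, each of $m$ bits. Concatenate $2^i$ copies of $P^+(x^{(i)})$ for every $i$. The resulting program takes lane $y_0$ to lane $y_0+u\sigma$, where
$$\sigma=\sum_i2^i\operatorname{par}(x^{(i)}).$$
This trajectory stays in $\{0,\dots,w-1\}$.

The program has $\Lambda\le3D(2b)^d$ layers. For large $n$ we have $w\le4D\,2^d$, and therefore
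$$w=n^{o(1)},\qquad w\Lambda\le12b^4(4b)^d\le12n^2/b=o(n^2).\tag{8}$$

### B. From the Program to a Tree

Let $J=\lfloor n/(4w)\rfloor$ and $K=Jw=(1-o(1))n/4$. Divide a $K\times K$ grid of vertices into $w\times w$ blocks. Visit the bottom row of blocks from left to right, the next row from right to left, and so on.

Fill each block in which this route turns with $w$ nested L-shaped paths. Fill every other block with $w$ horizontal paths. Together these form $w$ disjoint lanes that cover the grid. We number the lanes consecutively across the route, in a direction fixed in Section VI-C.

A *column* means a column of a non-turning block. There are at least $J(J-2)w$ of them. Assign the program's layers, in order, to the first $\Lambda$ columns along the route. They fit by (8). Call the last column the *spine*. Give the vertices outgoing arrows as follows:

- In a column assigned ${\uparrow}A$, lanes in $A\cup\{w-1\}$ point forward. The others point to the next higher lane.
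- In a column assigned ${\downarrow}A$, lanes in $A\cup\{0\}$ point forward. The others point to the next lower lane.
- In the spine, every lane points to the next lower lane, except lane $0$, which has no arrow.
- Every remaining vertex points forward along its lane.

From any vertex the arrows lead to lane $0$ of the spine, so they form a spanning tree. The presence of any one edge depends on at most one input bit.

Deleting the spine leaves $w$ *branches*, one attached at each lane. All vertices of lane $y$ between the program and the spine belong to branch $y$. Call the vertex in lane $y_0$ of the first column the *source*. Following its arrows executes the program, so the source belongs to branch $y_0+u\sigma$.

### C. From the Tree to a Corridor

Start with every cell a puddle. For each vertex $(i,j)$, with $0\le i,j<K$, dry the ring of eight cells around $(4i+1,4j+1)$. The street directions orient each ring counterclockwise.

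For each tree edge between $(i,j)$ and $(i+1,j)$, flood
$$(4i+2,4j+1)\quad\text{and}\quad(4i+4,4j+1),$$
and dry
$$(4i+3,4j)\quad\text{and}\quad(4i+3,4j+2).$$
Treat vertical edges in the same way, with the coordinates exchanged.

Different edges alter different cells. Since the edges form a tree, each operation splices two distinct directed cycles into one, and it respects the street directions. The result is a single directed cycle of $8K^2$ cells.

This cycle is induced. Cells with two odd coordinates are always puddles, so any two adjacent dry cells include one with exactly one odd coordinate. The only dry neighbors of such a cell are its two neighbors on the cycle.

Finally, flood the middle cell on the left side of the source's ring. This cell is on the boundary of the grid, so no splice has altered it. We obtain a corridor of length $L=8K^2-2$ whose endpoints do not depend on the input.

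Let $\mathcal X$ be the set of these corridors. Every bit determines whether some layer is idle, and the tree can be read from the map. Distinct inputs thus give distinct maps, and a uniform input gives a uniform $X\in\mathcal X$.

*Proof of Theorem III.2.* In the uncut cycle, let each vertex *own* the two steps following each of the four corners of its ring. Every step has exactly one owner.

Call a column *marked* if it comes after the program and is neither the first such column nor the spine. In every tree, a vertex of a marked column has exactly its two horizontal edges. The eight steps it owns are therefore the same in every map.

Let $G_r$ consist of the steps owned by vertices of marked columns in the lanes strictly between $y_0+ru$ and $y_0+(r+1)u$.

*Property 1.* There are $\lambda\ge J(J-2)w-\Lambda-2$ marked columns, and $g=8(u-1)\lambda$. By (8), $\lambda w=(1-o(1))K^2$. Also $D(u-1)/w\to1$, because $b$ and $u$ tend to infinity. Hence $Dg=(1-o(1))L$.

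*Property 2.* Perform the splices in the following order. First splice the edges of the spine, which gives a rectangle. Next splice the edges inside each branch, which gives one cycle per branch. Last, splice the branches to the spine.

The last stage inserts the branch cycles one after another along a long side of the rectangle. We number the lanes so that this side is traversed in increasing order, a choice that does not depend on the input. The steps owned by each branch then form an arc, and these arcs occur in the cyclic order $0,1,\dots,w-1$.

The cycle is cut inside the arc of branch $y_0+u\sigma$, which contains no step of any $G_r$. Starting from the cut, the corridor therefore traverses $G_\sigma,G_{\sigma+1},\dots,G_{\sigma-1}$ in turn.

*Property 3.* Every cell depends on at most one tree edge, and hence on at most one bit. Any $k=m-1$ cells are thus determined by a set of bits that omits at least one bit of every string $x^{(i)}$. Conditional on that set of bits, the parities are independent and uniform. So $\sigma$ is uniform as well. ∎

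**Remark VI.2.** The potentials in [1] are written in terms of positions of objects rather than contents of cells. Our lower bounds also hold in that description. The number of puddles is the same in all maps, so flipping a bit floods as many cells as it dries. Pairing these cells represents the puddles as labeled obstacles whose positions each depend on at most one bit. Lemma III.3 then applies to sums of terms that each involve $z$ and the positions of at most $k$ obstacles. In particular, Proposition IV.1 covers exponentials of weighted sums of distances to the goal and the obstacles.

## VII. Conclusion

We have shown that knowing the right action can be far simpler than assigning useful scores to states. On a family of planar corridors, nonuniform advice of order one can teach the optimal policy. Uniform advice and critics of order up to a threshold $n^{2-o(1)}$ leave tabular softmax actors, under the expected updates studied here, no better than untrained actors on a slightly shorter corridor. The gap is exponential in the corridor length for a natural-gradient actor moving uphill. It is exponential in the number of agents for the SAM actor in a one-way corridor. Both trends agree in direction with the experiments of [1], although our tasks are worst-case constructions.

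Two questions remain: i) does Theorem V.2 extend to sampled updates with small step sizes, and ii) is there a comparable separation for potentials computed by small neural networks? The second needs a different family of tasks, since such networks can represent the parities hidden in ours.
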